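\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\APG}{APG}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Optimal smoothing for composite minimization\\ when the nonsmooth term is regular at one point}
\author{Claude}
\date{Autonomous unpublished manuscript}
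\maketitle

\begin{abstract}
We determine how much the minimization of a convex function $f+g+h\circ M$ can gain from regularity of the proximable term $h$ at the single point $Mx^\star$. Suppose that $h$ exceeds its tangent there by at most $\omega(r)$ at distance $r$. We show that the cost of accuracy $\eps$ is of order
\[
\|M\|R\,\Big(\int_0^D\frac{s\,ds}{(\eps+\omega^*(s))^2}\Big)^{1/2},
\]
apart from the usual term due to $f$ and an additive logarithm. Here $R$ bounds the distance to the solution and $D$ bounds the diameter of $\dom h^*$. The upper bound comes from a smoothing method with a line search on the smoothing parameter. The lower bound holds for every $\omega$ and every deterministic method. When the optimal value and a dual solution are given, the leading constants agree within a factor arbitrarily close to two, and the method does not need to know $\omega$.
\end{abstract}

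\section{Introduction}
Many models in imaging and statistics combine a smooth loss with two nonsmooth convex terms, one of which acts through a linear operator. We work with the following template.

\begin{problem}\label{p1}
Let $M\colon\HH\to\GG$ be a nonzero bounded linear operator between real Hilbert spaces. Let $f\colon\HH\to\RR$ be convex with $L_f$-Lipschitz gradient, and let $g$ and $h$ be proper lower semicontinuous convex functions on $\HH$ and $\GG$. Solve
\begin{equation}
F^\star=\min_{x\in\HH}\big\{F(x):=f(x)+g(x)+h(Mx)\big\}.
\end{equation}
\end{problem}

We assume that the Lagrangian
\begin{equation}
\LL(x,y)=f(x)+g(x)+\langle Mx,y\rangle-h^*(y)
\end{equation}
has a saddle point $(x^\star,y^\star)$, and that we know $x^0\in\HH$ and $R>0$ with $\|x^0-x^\star\|\le R$. Unless stated otherwise, $\dom h^*$ has diameter at most $D$. This holds when $h$ is $D/2$-Lipschitz.

Nesterov's smoothing \cite{Nes05} solves Problem~\ref{p1} to accuracy $\eps$ in $\mathcal O(\|M\|RD/\eps+R\sqrt{L_f/\eps})$ iterations, as does the primal-dual method of \cite{CLO}. This is optimal without further assumptions \cite{Nem92,OX}. The ASGARD method \cite{TFC} decreases the smoothing parameter along the iterations, and Nguyen, Fercoq and Cevher \cite{NFC} extended it to the three terms of Problem~\ref{p1}. They suggest that their line search can benefit from local smoothness of $h$, but the rate they prove remains $\mathcal O(1/k)$.

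Faster rates are known under global regularity. If $\nabla h$ is Lipschitz, the cost drops to $\mathcal O(\eps^{-1/2})$ \cite{BT,CP}; see \cite{CSR} for recent primal-dual results in this regime. If $\nabla h$ is $\nu$-H\"older, the universal gradient method \cite{Nes15} needs $\mathcal O(\eps^{-2/(1+3\nu)})$ iterations. Another line of work combines restarts with an error bound of power type on the primal or the dual objective \cite{XYLY,WYLN,RA}. For regularity at the solution alone, the closest result that we know is negative: Goujaud, Taylor and Dieuleveut \cite{GTD} show that a quadratic upper bound at the minimizers does not allow subgradient methods to beat the rate $1/k$.

We ask what regularity of $h$ at the one point $Mx^\star$ is worth to a method that can use the proximity operator of $h$. We measure it by the condition
\begin{equation}\label{eq:omega}
(\forall u\in\GG)\quad h(Mx^\star+u)\le h(Mx^\star)+\langle u,y^\star\rangle+\omega(\|u\|),
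\end{equation}
where $\omega\colon[0,+\infty)\to[0,+\infty]$ is any function with $\omega(0)=0$ and $\omega(r)/r\to+\infty$ as $r\to+\infty$. Kinks may accumulate at $Mx^\star$, and infinite values of $\omega$ make the condition local. Set $\omega^*(s)=\sup_{r\ge0}\{rs-\omega(r)\}$ and
\begin{equation}\label{eq:I}
I_\eps=\int_0^D\frac{s\,ds}{(\eps+\omega^*(s))^2},\qquad
\Lambda=2\ln\Big(2+\frac{\|M\|RD}{\eps}\Big).
\end{equation}
The answer is given by $I_\eps$.
\begin{itemize}
\item Accuracy $\eps$ can be reached in $\mathcal O(\|M\|R\sqrt{I_\eps}+R\sqrt{L_f/\eps}+\Lambda)$ iterations (Theorem~\ref{t:general}).
\item Every deterministic method needs at least $\|M\|R\sqrt{I_\eps/2}-\Lambda/2-2$ products by $M$ in the worst case. This holds even if proximity operators are free and $F^\star$ and $y^\star$ are given (Theorem~\ref{t:lower}).
\item When $F^\star$ and $y^\star$ are given, a single method that does not use $\omega$ has a leading term arbitrarily close to $\|M\|R\sqrt{2I_\eps}$, for every $\omega$ (Theorem~\ref{t:level}).
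\end{itemize}
For instance, a $\nu$-H\"older bound at one point gives the cost $\eps^{-1/(1+\nu)}$. For $0<\nu<1$, this improves on both $\eps^{-1}$ and $\eps^{-2/(1+3\nu)}$.

Our method rests on one observation. If the smoothed objective at $x$ lies below a target value, then $\LL(x,\cdot)$ lies below that target on a ball whose radius we can compute. We make this radius grow, and we let its observed growth set the step size.

Section~\ref{s:pre} collects the tools, and Section~\ref{s:main} presents and analyzes the algorithms. Section~\ref{s:opt} contains the lower bound and examples.

{\bf Notation.} We write $\prox_g(x)$ for the minimizer of $g+\frac12\|\cdot-x\|^2$, $h^*$ for the conjugate of $h$, and $t_+=\max\{t,0\}$. An \emph{iteration} uses each of $\nabla f$, $M$, $M^*$ and the proximity operators of $g$ and $h^*$ once, together with function values. Constants in $\mathcal O(\cdot)$ and $\asymp$ are absolute unless indicated by a subscript. Any upper bound on $\|M\|$ may replace $\|M\|$ throughout.

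\section{Preliminaries}\label{s:pre}
We use the smoothing of \cite{Nes05} in the notation of \cite{NFC}.

\begin{definition}
For $\beta>0$, a center $\dot y\in\GG$ and $x\in\dom g$, set
\begin{equation}
F_\beta(x;\dot y)=\max_{y\in\GG}\Big\{\LL(x,y)-\frac\beta2\|y-\dot y\|^2\Big\}.
\end{equation}
The maximizer is $y^*_\beta(Mx;\dot y)=\prox_{h^*/\beta}(\dot y+Mx/\beta)$.
\end{definition}

The function $F_\beta(\cdot;\dot y)$ is the sum of $g$ and a convex function whose gradient $x\mapsto\nabla f(x)+M^*y^*_\beta(Mx;\dot y)$ is $(L_f+\|M\|^2/\beta)$-Lipschitz \cite{Nes05}. The next two lemmas are standard.

\begin{lemma}\label{l:smooth}
Let $x\in\dom g$ and write $y_\beta=y^*_\beta(Mx;\dot y)$.
\begin{enumerate}
\item[(i)] $(\forall y\in\GG)$ $F_\beta(x;\dot y)\ge\LL(x,y)-\frac\beta2\|y-\dot y\|^2+\frac\beta2\|y-y_\beta\|^2$.
\item[(ii)] $(\forall\vartheta\in(0,1))$ $\vartheta\|y_{\vartheta\beta}-\dot y\|\le\|y_\beta-\dot y\|$.
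\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function being maximized is $\beta$-strongly concave.

(ii) Put $p=y_\beta-\dot y$ and $q=y_{\vartheta\beta}-\dot y$. Then $Mx-\beta p\in\partial h^*(y_\beta)$ and $Mx-\vartheta\beta q\in\partial h^*(y_{\vartheta\beta})$, so $\langle\vartheta q-p,p-q\rangle\ge0$ by monotonicity. The Cauchy--Schwarz inequality gives $(\|p\|-\vartheta\|q\|)(\|p\|-\|q\|)\le0$, which excludes $\|p\|<\vartheta\|q\|$.
\end{proof}

We use the accelerated proximal gradient method \cite{Tse08} as a subroutine. Given $z\in\HH$, $\dot y\in\GG$ and $\beta,A>0$, set
\begin{equation}\label{eq:n}
n=\Big\lceil2\sqrt{A(L_f+\|M\|^2/\beta)}\Big\rceil,\qquad a_k=\frac{2A(k+1)}{n(n+1)},\qquad\tau_k=\frac2{k+2}.
\end{equation}
Start from $\bar x^0=\tilde x^0=z$ and compute, for $0\le k<n$,
\[
\begin{aligned}
\hat x^k&=(1-\tau_k)\bar x^k+\tau_k\tilde x^k,&y^k&=y^*_\beta(M\hat x^k;\dot y),\\
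\tilde x^{k+1}&=\prox_{a_kg}\big(\tilde x^k-a_k(\nabla f(\hat x^k)+M^*y^k)\big),\quad&\bar x^{k+1}&=(1-\tau_k)\bar x^k+\tau_k\tilde x^{k+1}.
\end{aligned}
\]
The output is $\APG(z,\dot y,\beta,A)=(\bar x^n,\tilde x^n,A^{-1}\sum_{k<n}a_ky^k)$.

\begin{lemma}\label{l:apg}
Let $(\bar x,\tilde x,\bar y)=\APG(z,\dot y,\beta,A)$. Then $\bar y\in\dom h^*$ and
\[
(\forall x\in\dom g)\quad2A\big(F_\beta(\bar x;\dot y)-\LL(x,\bar y)\big)\le\|x-z\|^2-\|x-\tilde x\|^2.
\]
\end{lemma}
\begin{proof}
Let $A_k=\sum_{i<k}a_i$. Then $A_n=A$, $\tau_k=a_k/A_{k+1}$ and $(L_f+\|M\|^2/\beta)\tau_ka_k\le1$. Let $\phi_k$ be $g$ plus the linearization at $\hat x^k$ of the smooth part of $F_\beta(\cdot;\dot y)$. This convex function lies below both $F_\beta(\cdot;\dot y)$ and $\LL(\cdot,y^k)$, and $\tilde x^{k+1}=\prox_{a_k\phi_k}(\tilde x^k)$. The descent lemma gives
\[
\begin{aligned}
A_{k+1}F_\beta(\bar x^{k+1};\dot y)-A_kF_\beta(\bar x^k;\dot y)&\le a_k\phi_k(\tilde x^{k+1})+\tfrac12\|\tilde x^{k+1}-\tilde x^k\|^2\\
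&\le a_k\LL(x,y^k)+\tfrac12\|x-\tilde x^k\|^2-\tfrac12\|x-\tilde x^{k+1}\|^2,
\end{aligned}
\]
where the term with $A_0=0$ is omitted. Sum over $k$ and use the concavity of $\LL(x,\cdot)$.
\end{proof}

The function $\omega^*$ is finite, convex, continuous and nondecreasing, with $\omega^*(0)=0$. In particular, $\omega^*(s)/s$ is nondecreasing. Condition \eqref{eq:omega} enters the upper bounds only through part (i) of the next lemma.

\begin{lemma}\label{l:growth}
Suppose that \eqref{eq:omega} holds.
\begin{enumerate}
\item[(i)] $(\forall y\in\GG)$ $\LL(x^\star,y)\le F^\star-\omega^*(\|y-y^\star\|)$.
\item[(ii)] If $\eps\sqrt{8I_\eps}\le s\le D$, then $\omega^*(s)\ge\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For every $u\in\GG$, the Fenchel--Young inequality at $Mx^\star+u$ and \eqref{eq:omega} give
\[
h^*(y)\ge\langle Mx^\star,y\rangle-h(Mx^\star)+\langle u,y-y^\star\rangle-\omega(\|u\|).
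\]
Take the supremum over $u$.

(ii) Restricting the integral to $[0,s]$ gives $(\eps+\omega^*(s))^2\ge s^2/(2I_\eps)\ge4\eps^2$.
\end{proof}

\section{Main results}\label{s:main}
\subsection{Presentation of the algorithm}
Until Section~\ref{s:restart}, we fix a center $\dot y$ and a target value $\ell$. The set $\dom h^*$ may be unbounded here, and $D>0$ is an arbitrary radius.

\begin{assumption}\label{a:W}
There are $x^\circ\in\dom g$ with $\|x^\circ-x^0\|\le R$ and a nondecreasing function $W\colon[0,+\infty)\to[\eps,+\infty)$ such that
\[
(\forall y\in\GG)\quad\LL(x^\circ,y)\le\ell-W(\|y-\dot y\|).
\]
We write $I(W)=\int_0^DsW(s)^{-2}\,ds$.
\end{assumption}

If $\dot y=y^\star$ and $\ell=F^\star+\eps$, Lemma~\ref{l:growth} allows $x^\circ=x^\star$ and $W=\eps+\omega^*$. In that case $I(W)=I_\eps$.

We measure progress by
\begin{equation}
\sigma(x,\beta)=\frac2\beta\big(\ell-F_\beta(x;\dot y)\big).
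\end{equation}
Lemma~\ref{l:smooth}(i) then reads
\begin{equation}\label{eq:sigma}
(\forall y\in\GG)\quad\|y-\dot y\|^2+\frac2\beta\big(\ell-\LL(x,y)\big)\ge\sigma(x,\beta)+\|y-y^*_\beta(Mx;\dot y)\|^2,
\end{equation}
with equality at $y=y^*_\beta(Mx;\dot y)$. Hence $\LL(x,y)\le\ell$ whenever $\|y-\dot y\|^2\le\sigma(x,\beta)$.

Algorithm~\ref{alg:level} raises $\sigma$ to $D^2$. In its statement, we abbreviate
\[
\sigma_k=\sigma(\bar x^k,\beta_k),\quad y^k=y^*_{\beta_k}(M\bar x^k;\dot y),\quad\sigma^+=\sigma(x^+,\beta^+),\quad y^+=y^*_{\beta^+}(Mx^+;\dot y).
\]
The last two quantities are recomputed whenever $\beta^+$ changes.

\begin{algorithm}[ht]
\caption{Smoothing with a target value}\label{alg:level}
\begin{algorithmic}[1]
\STATE Inputs: $x^0$, $\dot y$, $\ell$, $\eps$, $R$, $D$, an integer budget $N\ge1$, and $\eta\in(0,1/8]$.
\STATE $\beta_0=\|M\|^2/(L_f+\eps/R^2)$, \ $\tilde x^0=x^0$, \ $\rho_0=0$
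\STATE Let $\bar x^0$ be the first component of $\APG(x^0,\dot y,\beta_0,R^2/\eps)$.
\FOR{$k=0,1,\ldots$}
\STATE If $\sigma_k\ge D^2$, return $\bar x^k$.
\STATE $\Delta_k=\eta(\sigma_k-\rho_k)$ and $\rho_{k+1}=\rho_k+\Delta_k$
\STATE $a_k=R/(\|M\|\sqrt{N\Delta_k})$ and $\tau_k=\beta_k/(\beta_k+a_k\|M\|^2)$
\STATE $\hat x^k=(1-\tau_k)\bar x^k+\tau_k\tilde x^k$
\STATE $z=\prox_{a_kg}\big(\tilde x^k-a_k(\nabla f(\hat x^k)+M^*y^k)\big)$
\STATE $x^+=(1-\tau_k)\bar x^k+\tau_kz$ and $\beta^+=(1-\tau_k)\beta_k$
\WHILE{$\rho_{k+1}\le\sigma^+<D^2$ and $\|y^+-\dot y\|<(1-\eta)\sqrt{\rho_{k+1}}$}
\STATE $\beta^+\leftarrow(1-\eta)\beta^+$
\ENDWHILE
\STATE $(\bar x^{k+1},\beta_{k+1})=(x^+,\beta^+)$ if $\sigma^+\ge\sigma_k$, and $(\bar x^k,\beta_k)$ otherwise
\STATE $\theta_k=(\sigma_k-\rho_{k+1})/(\sigma_{k+1}-\rho_{k+1})$
\STATE $\tilde x^{k+1}=(1-\theta_k)\tilde x^k+\theta_k\big(z-a_kM^*(y^+-y^k)\big)$
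\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The algorithm uses neither $W$ nor $x^\circ$. Its line search pushes the dual point away from the center, where $W$ is larger. A pass of the line search needs no gradient and no product by $M$ or $M^*$.

The three primal sequences are those of \cite{NFC}. The certificate $\sigma$ is related to the excessive gap condition \cite{Nes05b}, and target values come from level methods \cite{Lan}. The correction $M^*(y^+-y^k)$ is Tseng's \cite{Tse00}. Dividing the step by the square root of an exponential average is the device of RMSprop \cite{TH}; here the average is that of the increments of $\sigma_k$.
\end{remark}

\subsection{Behavior of the parameters}
We first describe the effect of the line search.

\begin{lemma}\label{l:pass}
Suppose that $\rho_{k+1}>0$. Each pass of the line search multiplies $\sigma^+$ by at least $1+\eta^2$, and $\LL(x^+,y^+)\le\ell$ after the pass.
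\end{lemma}
\begin{proof}
Put $\vartheta=1-\eta$. Let $(\sigma,p)$ and $(\sigma',q)$ be the values of $(\sigma^+,y^+-\dot y)$ before and after the pass. The test gives $\|p\|^2\le\vartheta^2\sigma$. Apply \eqref{eq:sigma} at $y=\dot y+q$, as an inequality for the old parameter and as an equality for the new one. This gives
\[
\vartheta\sigma'\ge\sigma+\|q-p\|^2-\eta\|q\|^2\ge\sigma-\frac\eta\vartheta\|p\|^2\ge(\vartheta+\eta^2)\sigma,
\]
where the middle inequality follows by minimizing over $q$. This proves the first claim. Lemma~\ref{l:smooth}(ii) gives $\|q\|^2\le\sigma\le\sigma'$, and the equality case of \eqref{eq:sigma} yields the second claim.
\end{proof}

\begin{lemma}\label{l:param}
Under Assumption~\ref{a:W}, Algorithm~\ref{alg:level} is well defined, $(\sigma_k)$ is nondecreasing, $\theta_k\in(0,1]$ and $L_f\tau_ka_k\le1$. Set $w_k=W((1-\eta)\sqrt{\rho_{k+1}})$. If the algorithm reaches $k=N$ with $\sigma_N<D^2$, then
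\begin{equation}\label{eq:sums}
\sum_{k<N}(1-\theta_k)\le\frac{\eta N}{1-\eta}+\Lambda\qquad\text{and}\qquad\sum_{k<N}\frac{\Delta_k}{w_k^2}\le\frac{2I(W)}{(1-\eta)^2}.
\end{equation}
In all cases, the first $N$ iterations contain $\mathcal O_\eta(N+\Lambda)$ passes.
\end{lemma}
\begin{proof}
Lemma~\ref{l:apg} at $x^\circ$ gives $F_{\beta_0}(\bar x^0;\dot y)\le\ell-\eps/2$. Therefore
\[
\sigma_0\ge\eps/\beta_0\ge\eps^2/(\|M\|R)^2\qquad\text{and}\qquad\ln(D^2/\sigma_0)\le\Lambda.
\]
By induction, $0\le\rho_k<\rho_{k+1}<\sigma_k\le\sigma_{k+1}$, and each line search ends by Lemma~\ref{l:pass}. Hence $\Delta_k>0$ and $\theta_k\in(0,1]$. Since $\beta_k\le\beta_0$, we have $L_f\tau_ka_k\le L_f\beta_k/\|M\|^2\le1$.

Next, $\theta_k=(1-\eta)\Delta_k/\Delta_{k+1}$ and $\Delta_N/\Delta_0\le D^2/\sigma_0$. Summing $1-\theta_k\le\ln(1/\theta_k)$ gives the first bound in \eqref{eq:sums}. Because $W$ is nondecreasing,
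\[
\frac{\Delta_k}{w_k^2}\le\int_{\rho_k}^{\rho_{k+1}}\frac{d\rho}{W((1-\eta)\sqrt\rho)^2}.
\]
Summing and substituting $s=(1-\eta)\sqrt\rho$ gives the second bound.

Finally, suppose that iteration $k$ has $i_k\ge1$ passes. Before the first pass, $\sigma^+\ge\rho_{k+1}\ge\eta\sigma_k$. Before the last pass, $\sigma^+\le\min\{\sigma_{k+1},D^2\}$. Thus
\[
(i_k-1)\ln(1+\eta^2)\le\ln(1/\eta)+\ln\big(\min\{\sigma_{k+1},D^2\}/\sigma_k\big),
\]
and the last terms are nonnegative with sum at most $\Lambda$.
\end{proof}

\subsection{Speed of convergence}
The next estimate shows that $\tilde x^k$ approaches $x^\circ$ unless $\sigma_k$ is growing quickly.

\begin{proposition}\label{p:step}
Under Assumption~\ref{a:W}, every iteration with $\sigma_{k+1}<D^2$ satisfies
\[
\frac N{R^2}\big(\|\tilde x^k-x^\circ\|^2-\|\tilde x^{k+1}-x^\circ\|^2\big)\ge3-\frac{\|M\|^2R^2}{N}\frac{\Delta_k}{w_k^2}-\Big(2+\frac1\eta\Big)(1-\theta_k).
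\]
\end{proposition}
\begin{proof}
Write $a=a_k$ and $\tau=\tau_k$, and let $y^+$ and $\sigma^+$ have their values at the end of the line search. Set
\[
z'=z-aM^*(y^+-y^k),\qquad E=\|\tilde x^k-x^\circ\|^2-\|z'-x^\circ\|^2.
\]
Let $\hat\LL\le\LL$ be the Lagrangian with $f$ linearized at $\hat x^k$. Since $x^+-\hat x^k=\tau(z-\tilde x^k)$ and $L_f\tau\le1/a$, the descent lemma and convexity give
\begin{equation}\label{eq:s1}
\LL(x^+,y^+)\le(1-\tau)\LL(\bar x^k,y^+)+\tau\Big(\hat\LL(z,y^+)+\frac1{2a}\|z-\tilde x^k\|^2\Big).
\end{equation}
The point $z$ minimizes $\hat\LL(\cdot,y^k)+\frac1{2a}\|\cdot-\tilde x^k\|^2$. Hence
\begin{equation}\label{eq:s2}
\begin{aligned}
&\hat\LL(z,y^+)+\frac1{2a}\|z-\tilde x^k\|^2\\
&\quad\le\LL(x^\circ,y^+)+\frac{\|\tilde x^k-x^\circ\|^2-\|z-x^\circ\|^2}{2a}+\langle z-x^\circ,M^*(y^+-y^k)\rangle\\
&\quad\le\ell-W(\|y^+-\dot y\|)+\frac E{2a}+\frac{a\|M\|^2}2\|y^+-y^k\|^2.
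\end{aligned}
\end{equation}

Let $\beta'=(1-\tau)\beta_k$, so that $\tau/\beta'=1/(a\|M\|^2)$. We have
\[
\sigma^+\ge\|y^+-\dot y\|^2+\frac2{\beta'}\big(\ell-\LL(x^+,y^+)\big).
\]
Indeed, this is an equality if no pass was made. Otherwise it follows from $\beta^+\le\beta'$ and Lemma~\ref{l:pass}. Insert \eqref{eq:s1} and \eqref{eq:s2}, and apply \eqref{eq:sigma} to $(\bar x^k,\beta_k)$ at $y=y^+$. The terms $\|y^+-y^k\|^2$ cancel, and we obtain
\begin{equation}\label{eq:key}
E\ge2aW(\|y^+-\dot y\|)-a^2\|M\|^2(\sigma^+-\sigma_k).
\end{equation}

Recall that $a^2\|M\|^2=R^2/(N\Delta_k)$, and put
\[
\xi=\frac{Naw_k}{R^2}=\frac{\sqrt N\,w_k}{\|M\|R\sqrt{\Delta_k}},\qquad u=\frac{\sigma_{k+1}-\sigma_k}{\Delta_k}\ge0.
\]
We claim that $NE/R^2\ge3-\xi^{-2}-u$. Note that $\sigma^+\le\sigma_{k+1}<D^2$.
\begin{itemize}
\item If $\sigma^+\ge\rho_{k+1}$, the exit test gives $W(\|y^+-\dot y\|)\ge w_k$. Then \eqref{eq:key} gives $NE/R^2\ge2\xi-u$, and $2\xi+\xi^{-2}\ge3$.
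\item If $\sigma^+<\rho_{k+1}$, then \eqref{eq:key} gives $NE/R^2\ge(\sigma_k-\rho_{k+1})/\Delta_k=(1-\eta)/\eta\ge3$.
\end{itemize}
By convexity of the squared norm, the left-hand side of the proposition is at least
\[
\theta_kNE/R^2\ge3-\xi^{-2}-3(1-\theta_k)-\theta_ku.
\]
The definition of $\theta_k$ gives $\theta_ku=(1-\theta_k)(1-\eta)/\eta$, which completes the proof.
\end{proof}

\begin{theorem}\label{t:level}
Suppose that Assumption~\ref{a:W} holds and that
\[
N>\frac{\|M\|R\sqrt{2I(W)}}{1-3\eta}+\frac{3\Lambda}\eta.
\]
After $\lceil2\sqrt{1+2L_fR^2/\eps}\,\rceil$ iterations of initialization and at most $N$ further iterations, Algorithm~\ref{alg:level} returns a point $x$ such that
\[
\sup_{\|y-\dot y\|\le D}\LL(x,y)\le\ell.
\]
In particular, $F(x)\le\ell$ if $\dom h^*$ lies within distance $D$ of $\dot y$.
\end{theorem}
\begin{proof}
The cost of the initialization is given by \eqref{eq:n}, and the property of the output by \eqref{eq:sigma}. Suppose that the algorithm reaches $k=N$ with $\sigma_N<D^2$. Summing Proposition~\ref{p:step} and using \eqref{eq:sums}, we get
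\[
N\ge3N-\frac{2\|M\|^2R^2I(W)}{(1-\eta)^2N}-\frac{1+2\eta}{1-\eta}N-\frac{1+2\eta}\eta\Lambda.
\]
Rearranging and using $\eta\le1/8$ gives
\[
N\le\frac{2\|M\|^2R^2I(W)}{(1-\eta)(1-4\eta)N}+\frac{(1+2\eta)(1-\eta)}{\eta(1-4\eta)}\Lambda\le\frac{2\|M\|^2R^2I(W)}{(1-3\eta)^2N}+\frac{3\Lambda}\eta.
\]
For $b,c\ge0$, the inequality $N\le b^2/N+c$ implies $N\le b+c$. This contradicts the hypothesis on $N$.
\end{proof}

\subsection{Restarting}\label{s:restart}
We return to the setting of the introduction and remove the need to know $y^\star$ and $F^\star$. The center is moved towards $y^\star$ by restarts. As in \cite{TAFC}, each stage is a run of APG that starts from the previous auxiliary point $\tilde x$.

A usual restart scheme \cite{RA} makes each stage long enough to halve the error with certainty. Its cost would be a sum over scales, whereas $\sqrt{I_\eps}$ is the square root of a sum of squares. We therefore use shorter stages, and we return to a coarser scale when the dual point moves too far.

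Set
\[
K=1+R\sqrt{\|M\|^2I_\eps+L_f/\eps},\qquad s_j=2^j\frac{3\eps K}{\|M\|R},\qquad J=\min\{j\ge0:s_j\ge D\}.
\]
Then $J=\mathcal O(\Lambda)$. If $J\ge1$, Lemma~\ref{l:growth}(ii) and convexity give $\omega^*(s_j)\ge2^j\eps$. In that case, we define
\[
b_j=R^2\Big(\frac{\|M\|^2s_j^2}{\omega^*(s_j)^2}+\frac{L_f}{\omega^*(s_j)}\Big),\qquad c_0=1,\qquad c_j=\max\Big\{\frac{c_{j-1}}2,\frac{b_j}{11K^2},\frac1J\Big\}\quad(1\le j\le J).
\]

\begin{algorithm}[ht]
\caption{Moving the center}\label{alg:center}
\begin{algorithmic}[1]
\STATE Start from $z=x^0$, any $\dot y\in\dom h^*$, and $j=J$.
\WHILE{$j\ge1$}
\STATE $A=2R^2c_{j-1}/\omega^*(s_{j-1})$ and $\beta=R^2c_j/(6s_j^2A)$
\STATE $(\bar x,\tilde x,\bar y)=\APG(z,\dot y,\beta,A)$ and $\delta=\|y^*_\beta(M\bar x;\dot y)-\dot y\|$
\IF{$\delta\le6s_j$}
\STATE Accept: $z\leftarrow\tilde x$, \ $\dot y\leftarrow\bar y$, \ $j\leftarrow j-1$
\ELSE
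\STATE Reject: $z\leftarrow z+(6s_j/\delta)(\tilde x-z)$, \ $j\leftarrow j+1$
\ENDIF
\ENDWHILE
\RETURN $\dot y$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:center}
Under \eqref{eq:omega}, Algorithm~\ref{alg:center} returns $\dot y\in\dom h^*$ with $\|\dot y-y^\star\|\le7s_0$. It uses $\mathcal O(K+\Lambda)$ iterations of APG in total.
\end{proposition}
\begin{proof}
The case $J=0$ is immediate, so let $J\ge1$. The center stays in $\dom h^*$. Hence $\delta\le D$, and no stage is rejected at level $J$.

\emph{The weights.} The sequence $(b_j)$ is nonincreasing. For $j<J$, the interval $[s_j/2,s_j]$ contributes at least $\frac3{32}s_j^2/\omega^*(s_j)^2$ to $I_\eps$. Together with $\omega^*(s_j)\ge2^j\eps$, this gives $\sum_{j<J}b_j\le11K^2$. It follows that $b_j\le11K^2c_j$ for $0\le j\le J$, and that $c_{j-1}/2\le c_j\le c_{j-1}$. The sum $S=\sum_{j=0}^Jc_j$ satisfies $S\le1+S/2+1+1$, so $S\le6$.

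\emph{One stage.} Put $d=\|\dot y-y^\star\|$ and $d'=\|\bar y-y^\star\|$. Lemma~\ref{l:smooth}(i) at $y^\star$ and the inequality $\LL(\bar x,y^\star)\ge F^\star$ give
\[
F_\beta(\bar x;\dot y)\ge F^\star+\frac\beta2\big((\delta-d)^2-d^2\big).
\]
By Lemma~\ref{l:apg} at $x^\star$ and Lemma~\ref{l:growth}(i),
\begin{equation}\label{eq:stage}
\frac{\|z-x^\star\|^2-\|\tilde x-x^\star\|^2}{2R^2}\ge2c_{j-1}\frac{\omega^*(d')}{\omega^*(s_{j-1})}+\frac{c_j\delta}{6s_j^2}\Big(\frac\delta2-d\Big).
\end{equation}
Consider the potential
\[
\Phi=\frac{\|z-x^\star\|^2}{2R^2}+\frac{2c_j}{s_j}\|\dot y-y^\star\|+2\sum_{i<j}c_i.
\]
If the stage is accepted, the last term of \eqref{eq:stage} is at least $-c_jd/s_j$. The change in $\Phi$ is then at most
\[
2c_{j-1}\Big(\frac{d'}{s_{j-1}}-\frac{\omega^*(d')}{\omega^*(s_{j-1})}-1\Big).
\]
This is nonpositive: it is clear for $d'\le s_{j-1}$, and otherwise it follows from the monotonicity of $\omega^*(s)/s$.

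If the stage is rejected, convexity and \eqref{eq:stage} show that the first term of $\Phi$ decreases by at least $(c_j/s_j)(\delta/2-d)\ge3c_j-c_jd/s_j$. The second term decreases by at least $c_jd/s_j$, and the third increases by $2c_j$. Thus $\Phi$ decreases by at least $c_j$.

\emph{Counting.} Initially $\Phi\le1/2+2S\le13$. Hence the weights $c_j$ of the rejected stages sum to at most $13$. Every acceptance at level $j$, except the first, is preceded by its own rejection at level $j-1$. The weights of all stages therefore sum to at most $13+13+S\le32$. Since $c_j\ge1/J$, the algorithm stops. At that moment $2\|\dot y-y^\star\|/s_0\le\Phi\le13$.

At level $j$, we have
\[
A\big(L_f+\|M\|^2/\beta\big)\le192\,c_{j-1}b_{j-1}\le(92Kc_j)^2.
\]
By \eqref{eq:n}, the stage has at most $1+184Kc_j\le(J+184K)c_j$ iterations. The total is at most $32(J+184K)$.
\end{proof}

\begin{theorem}\label{t:general}
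Suppose that \eqref{eq:omega} holds. Given $\omega$, $\eps$, $R$, $D$, $L_f$ and $\|M\|$, one can compute $x$ with $F(x)-F^\star\le\eps$ in
\[
\mathcal O\Big(\|M\|R\sqrt{I_\eps}+R\sqrt{L_f/\eps}+\Lambda\Big)
\]
iterations, line search passes included.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:center} and put $d=7s_0$. Let $\bar x$ be the first component of $\APG(x^0,\dot y,\beta,2R^2/\eps)$ with $\beta=\eps/(2d^2)$. This run takes $\mathcal O(K)$ iterations. Lemma~\ref{l:apg} at $x^\star$ and Lemma~\ref{l:smooth}(i) at $y^\star$ give $|F_\beta(\bar x;\dot y)-F^\star|\le\eps/4$. Hence
\[
\ell:=F_\beta(\bar x;\dot y)+3\eps/4\in[F^\star+\eps/2,\,F^\star+\eps].
\]
By Lemma~\ref{l:growth}(i), Assumption~\ref{a:W} holds with $\eps/2$ in place of $\eps$, with $x^\circ=x^\star$, and with $W(s)=\eps/2+\omega^*((s-d)_+)$. For $s\ge2d$, we have $W(s)\ge\frac12(\eps+\omega^*(s/2))$. Therefore
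\[
I(W)\le8d^2/\eps^2+16I_\eps=\mathcal O\big(K^2/(\|M\|R)^2\big).
\]
Apply Theorem~\ref{t:level} with $\eta=1/8$ and $N=\mathcal O(K+\Lambda)$. Lemma~\ref{l:param} bounds the number of passes.
\end{proof}

\begin{remark}\label{r:unknown}
If $\omega$ is unknown, the same bound can be attained provided that $\omega(r)/r^2$ is nonincreasing. In general, it can be attained up to a factor $\sqrt\Lambda$.

To see this, take $p=2$ in the first case and $p=1$ in the second, so that $\omega^*(s)/s^p$ is nondecreasing. For $t\ge\eps\sqrt{8I_\eps}$, Lemma~\ref{l:growth}(ii) shows that the convex function $s\mapsto\eps((s/t)^p-1)_+$ lies below $\omega^*$ on $[0,D]$. It can therefore replace $\omega^*$ in the proofs. The corresponding integral is at most $t^2/\eps^2$ if $p=2$, and at most $(t^2/\eps^2)(1+(\ln(D/t))_+)$ if $p=1$. Now try
\[
t=2^i\,\frac{\eps(\Lambda+R\sqrt{L_f/\eps})}{\|M\|R},\qquad i=0,1,\ldots
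\]
Abort a run if it exceeds its budget or finds $\sigma_0\le0$, and keep the best output. The budgets are bounded by a geometric sequence, which gives the claim.
\end{remark}

\section{Optimality and examples}\label{s:opt}
\subsection{Lower bound}
Let $\HH=\GG=\ell^2$, $x^0=0$ and $f=g=0$. A \emph{deterministic method} knows $\omega$, $\eps$, $R$, $D$ and a bound $m$ on $\|M\|$. It may evaluate $M$, $M^*$, $h$ and $\prox_{\gamma h}$, for any $\gamma>0$, at arbitrary points. By Moreau's identity, this includes $\prox_{\gamma h^*}$. Its total number of queries has a finite bound, which may be arbitrarily large. In this subsection, $\Lambda$ is defined with $m$ in place of $\|M\|$.

The bidiagonal operator and the resisting oracle below follow \cite{Nem92,OX}; see \cite{WS} for resisting proximal oracles. The new point is to fit the slopes of $h$ to $\omega$.

\begin{theorem}\label{t:lower}
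Consider a deterministic method that uses at most $N$ products by $M$, where
\[
N<mR\sqrt{I_\eps/2}-\Lambda/2-2.
\]
There is an instance with $\|M\|\le m$, $\|x^\star\|\le R$, $\operatorname{diam}\dom h^*\le D$, $F^\star=0$ and $y^\star=0$ that satisfies \eqref{eq:omega}, and on which the output $x$ of the method has $F(x)>\eps$.
\end{theorem}
\begin{proof}
The hypothesis remains true if $\eps$ is increased slightly, so it suffices to obtain $F(x)\ge\eps$. Put $n=N+2$, $\lambda=2\sqrt n/(mR)$ and $W=\eps+\omega^*$.

\emph{The slopes.} Let $t_0=0$. As long as possible, let $t_i$ be the smallest $t\in(t_{i-1},D]$ such that $t^2-t_{i-1}^2=\lambda^2W(t)^2$. The numbers $\delta_i=\lambda W(t_i)$ are nondecreasing, and $\delta_i\le D$ for $i\ge1$. On $[t_{i-1},t_i]$, we have $\lambda^2W(s)^2\ge\max\{s^2-t_{i-1}^2,\delta_{i-1}^2\}$. Thus
\[
\int_{t_{i-1}}^{t_i}\frac{2s\,ds}{\lambda^2W(s)^2}\le\int_0^{\delta_i^2}\frac{d\rho}{\max\{\rho,\delta_{i-1}^2\}}=1+2\ln\frac{\delta_i}{\delta_{i-1}}.
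\]
If $t_i$ does not exist, the same argument bounds the integral over $[t_{i-1},D]$ by $1+2(\ln(D/\delta_{i-1}))_+$. If this happened for some $i\le n$, summation would give
\[
\frac{m^2R^2I_\eps}{2n}=\frac{2I_\eps}{\lambda^2}\le n+2\Big(\ln\frac D{\lambda\eps}\Big)_+\le n+\Lambda.
\]
Then $mR\sqrt{I_\eps/2}\le n+\Lambda/2$, contrary to the hypothesis. So $t_1,\ldots,t_n$ exist.

\emph{The instance.} For orthonormal families $(e_i)_{i\le n}$ in $\HH$ and $(v_i)_{i\le n}$ in $\GG$, define
\[
y_i=\sum_{j=1}^i\delta_jv_j,\qquad h_k(u)=\Big(\eps+\max_{1\le i\le k}\langle y_i,u\rangle\Big)_+,\qquad h=h_n.
\]
Let $M$ vanish on the orthogonal complement of the $e_i$, and set
\[
Me_i=\frac m2\Big(v_i-\frac{\delta_i}{\delta_{i+1}}v_{i+1}\Big)\quad(i<n),\qquad Me_n=\frac m2v_n.
\]
Then $\|M\|\le m$, $\|y_i\|=t_i$ and $M^*y_i=\frac m2\delta_ie_i$. The set $\dom h^*$ is the convex hull of $0,y_1,\ldots,y_n$, and its diameter is $t_n\le D$.

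The point $x^\star=-\frac R{\sqrt n}\sum_ie_i$ has norm $R$ and satisfies $\langle y_i,Mx^\star\rangle=-W(t_i)$. Consequently,
\[
(\forall u\in\GG)\quad0\le h(Mx^\star+u)\le\max_i\big(t_i\|u\|-\omega^*(t_i)\big)_+\le\omega(\|u\|).
\]
So $(x^\star,0)$ is a saddle point, $F^\star=0$, and \eqref{eq:omega} holds. Moreover, $F(x)\ge\eps$ whenever $x\perp e_n$.

\emph{The oracle.} Fix $e_1$ and $v_1$ at the start. When the $k$-th product by $M$ is requested, choose $e_{k+1}$ and $v_{k+1}$ orthogonal to the earlier vectors and to all points queried so far, including the current one. That product involves only $Me_1,\ldots,Me_k$, so it is now determined.

Consider a query at $u\in\GG$ made after $k$ products by $M$. The point $u$ will be orthogonal to every $v_i$ with $i\ge k+2$. Hence $M^*u$ depends only on the vectors already chosen, and $h(u)=h_{k+1}(u)$. The point $p=\prox_{\gamma h_{k+1}}(u)$ lies in $u+\operatorname{span}\{v_1,\ldots,v_{k+1}\}$, so $h(p)=h_{k+1}(p)$. Since $h\ge h_{k+1}$, it follows that $p=\prox_{\gamma h}(u)$.

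All answers are thus consistent with the later choices. When the method stops, at most $n-1$ pairs have been chosen. Choose the remaining vectors orthogonal to the earlier ones, to all queries and to the output $x$. Then $x\perp e_n$.
\end{proof}

These instances satisfy Assumption~\ref{a:W} with $\ell=\eps$, $\dot y=0$ and $W=\eps+\omega^*$. The leading terms of Theorems~\ref{t:level} and~\ref{t:lower} therefore differ by the factor $2/(1-3\eta)$, whatever $\omega$ is. As for the term due to $f$, order $R\sqrt{L_f/\eps}$ gradients are already necessary when $g=h=0$ \cite{NY}.

\subsection{Examples}
\paragraph{No regularity.} If $\omega(r)=+\infty$ for $r>0$, then $\omega^*=0$ and $\sqrt{2I_\eps}=D/\eps$. We recover the classical cost of smoothing.

\paragraph{A kink and a H\"older bound.} Let $\omega(r)=H_0r+\frac H{1+\nu}r^{1+\nu}$ with $H_0\ge0$, $H>0$ and $0<\nu\le1$. Then $\omega^*(s)=\eps((s-H_0)_+/t)^p$, where $p=1+1/\nu$ and $t=p^{1/p}\eps(H/\eps)^{1/(1+\nu)}$. Splitting the integral at $H_0+t$ gives $I_\eps\le(H_0+t)^2/\eps^2$. If $D\ge H_0+t$, then $I_\eps$ is also at least one eighth of this bound, so
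\begin{equation}\label{eq:holder}
\sqrt{I_\eps}\asymp\frac{H_0}\eps+\Big(\frac H\eps\Big)^{1/(1+\nu)}.
\end{equation}
For $H_0=0$ and $\nu=1$, direct integration gives $I_\eps\le H/\eps$. The quantity $\|M\|R\sqrt{2I_\eps}$ in Theorem~\ref{t:level} is then at most $\|M\|R\sqrt{2H/\eps}$. This is the count that \cite{BT} gives for $f=0$ when $\nabla h$ is $H$-Lipschitz everywhere.

\paragraph{Smoothness near the solution only.} Let $\omega(r)=Hr^2/2$ for $r\le r_0$ and $\omega(r)=+\infty$ otherwise. Then $\omega^*(s)$ equals $s^2/(2H)$ for $s\le Hr_0$, and $r_0s-Hr_0^2/2$ beyond. For $\eps\le Hr_0^2$ and $D\ge Hr_0$, splitting the integral at $Hr_0$ gives
\[
I_\eps\asymp\frac H\eps+\frac1{r_0^2}\ln\frac D{Hr_0}.
\]
This quantifies the suggestion of \cite{NFC}. The behavior of $h$ outside the neighborhood enters the leading term through the square root of a logarithm, and Theorem~\ref{t:lower} shows that this term cannot be removed in general. A related effect occurs for the exponential loss on separable data \cite{JST}.

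\paragraph{L1 regression.} Let $h(u)=\|u-b\|_1$ on $\RR^n$, as in the last experiment of \cite{NFC}. Write $q_i=|(Mx^\star-b)_i|$. Suppose that there are an integer $n_0\ge0$ and a number $\mu>0$ such that, for every $t\ge0$, at most $n_0+\mu t$ of the $q_i$ are at most $t$. Any $n_0+j$ of them then sum to at least $j^2/(2\mu)$. The excess of $h$ over its tangent at $Mx^\star$ is at most
\[
2\sum_i(|u_i|-q_i)_+\le2\sqrt{n_0}\,\|u\|+\max_{j\ge0}\Big\{2\sqrt j\,\|u\|-\frac{j^2}\mu\Big\}\le2\sqrt{n_0}\,\|u\|+\frac32\mu^{1/3}\|u\|^{4/3}.
\]
By the upper bound in \eqref{eq:holder}, the classical term $\|M\|R\sqrt n/\eps$ can be replaced by
\[
\mathcal O\Big(\|M\|R\big(\sqrt{n_0}\,\eps^{-1}+\mu^{1/4}\eps^{-3/4}\big)\Big).
\]
By Remark~\ref{r:unknown}, neither $n_0$ nor $\mu$ needs to be known.

\section{Conclusion}
One integral describes what a proximal method can gain from regularity of the nonsmooth term at the solution. It contains the classical nonsmooth and smooth rates, and it is sharp for every $\omega$ up to a constant factor and an additive logarithm.

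Some questions remain open. The lower bound covers only deterministic methods, and it leaves a factor two in the leading constant. When $\omega$, $F^\star$ and $y^\star$ are all unknown, we do not know whether the factor $\sqrt\Lambda$ in Remark~\ref{r:unknown} can always be avoided. The constants in Algorithm~\ref{alg:center} have not been optimized, and we have not tested the algorithms numerically.

\end{document}
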